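# An Optimality Analysis of Dot-product Kernels for Agnostic Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far an arbitrary learner can be ahead of one fixed dot-product kernel in distribution-free learning. The results hold for every class of bounded functions on Euclidean balls that is closed under rotations and under adding irrelevant coordinates. If such a class can be learned from $n$ samples in every dimension, the kernel approximates it with norm $O(e^n)$ on the ball of half the radius. If its members are continuous and it can be learned agnostically with polynomially many statistical queries, the norm is quasi-polynomial. We construct classes for which no kernel does substantially better, and we derive consequences for networks of any depth and activation.

## Introduction

Dot-product kernels are the main tool for learning neural networks without assumptions on the data distribution [1, 2, 3, 4]. Each such result treats one class of networks and approximates its members in a reproducing kernel Hilbert space (RKHS). This leaves open whether another method could learn much richer classes. Goel and Klivans [5] ask for the most expressive class of networks that can be learned in polynomial time without further assumptions.

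A converse is known for Boolean classes when the learner only estimates correlations with the label: polynomial approximation is then optimal [6]. General statistical query learners can adapt their features to the input distribution, and they are provably stronger [7]. To our knowledge, no general converse was known for them, or for unrestricted learners.

We prove both converses for every class that does not depend on a choice of orthonormal coordinates, using the single kernel
$$K(x,x'):=\frac1{2-\langle x,x'\rangle}.$$
*Learnability with a dimension-free number of samples implies learnability with $K$, at an exponential cost. Agnostic learnability with polynomially many statistical queries implies learnability with $K$, at a quasi-polynomial cost.* Table 1 summarizes the bounds.

| Some learner needs | RKHS norm sufficient with $K$ | Norm needed by every kernel, for some class |
|---|---|---|
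| $n$ samples in every dimension | $\sqrt2\,e^{n}$ | $e^{\Omega(n/\log n)}$ |
| $\mathrm{poly}(d/\epsilon)$ queries | $e^{O(\log^2(d/\epsilon))}$ | $e^{\Omega(\log^2(d/\epsilon))}$ |
| $\mathrm{poly}(1/\epsilon)$ queries and samples | $e^{O(\log^2(1/\epsilon))}$ | $e^{\Omega(\log^2(1/\epsilon))}$ |

*Table 1: Cost of replacing a learner on the unit ball by a kernel on the ball of radius $1/2$.*

Sec. 1 sets up the classes and the learning models. Sec. 2 contains the upper and lower bounds. Sec. 3 turns them into learning guarantees, and Sec. 4 applies them to deep networks.

### Related work

*Kernel embeddings of networks.* Shalev-Shwartz et al. [1] used $K$ to learn smoothed halfspaces. Zhang et al. [2] and Scetbon and Harchaoui [8] embed networks with entire activations in an RKHS by bounding Taylor coefficients. We use the same kind of norm bound, Eq. (1) below. Goel et al. [3] treat ReLU and sigmoid networks by approximation. These works derive the embedding from the architecture, whereas we derive it from learnability alone.

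*Optimality for a fixed input distribution.* Polynomial regression is essentially optimal among agnostic statistical query learners under product distributions on the cube [9] and under the Gaussian [10]. We borrow their $L_1$ duality argument, and we use spherical harmonics as in [11]. Malach et al. [12] relate weak learning to approximation by a kernel that depends on the distribution. We obtain uniform approximation with one kernel for all distributions.

*Comparisons between kernels.* Kothari and Livni [13] study the expressive power of rotation-invariant kernels. Daniely et al. [14] prove lower bounds by averaging a kernel over rotations, as we do in Lemma 5. Our Theorem 4 is an invariant analogue of Sherstov's separation between product and nonproduct distributions [15].

*Size-independent generalization.* Frobenius norm constraints give dimension-free sample complexity for networks [16], while spectral norm constraints in general do not [17]. Magen and Shamir [18] study Lipschitz functions of a Frobenius-bounded linear map. Theorem 1 shows that this form is necessary, whatever the architecture.

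## 1 Invariant Classes and their Kernel Approximations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The closed ball of radius $r$ in $\mathbb R^d$ is $B_d(r)$, and $B_d:=B_d(1)$. Throughout, $0<\epsilon<1$.

**Dot-product kernel.** Let $H$ be the RKHS of $K$ on $B_d$. We have $K(x,x)\le1$, and $x\mapsto(2^{-(j+1)/2}x^{\otimes j})_{j\ge0}$ is a feature map. Therefore
$$g(x)=\sum_{j\ge0}\langle T_j,x^{\otimes j}\rangle\quad\Longrightarrow\quad\|g\|_H^2\le\sum_{j\ge0}2^{j+1}\|T_j\|_F^2.\tag{1}$$

**Invariant classes.** A class is a sequence $\mathcal F=(\mathcal F_d)_{d\ge1}$ of sets of Borel functions $B_d\to[-1,1]$. It is *invariant* if
$$f\in\mathcal F_m,\quad U\in\mathbb R^{m\times d},\quad UU^\top=I\quad\Longrightarrow\quad f\circ U\in\mathcal F_d.$$

**Learning from samples.** Let $n(\epsilon)$ be the least $n\ge1$ with the following property. In every dimension $d$, some rule maps $n$ independent noiseless examples $(x_i,f(x_i))$, $x_i\sim\nu$, to a function $h$ with $\mathbb E\|h-f\|_{L_1(\nu)}\le\epsilon$. This must hold for all $f\in\mathcal F_d$ and all distributions $\nu$ on $B_d$. The rule may be randomized, and its running time is unrestricted.

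**Learning from statistical queries.** For a distribution of $(x,y)$ on $B_d\times\{\pm1\}$, the risk of $h:B_d\to[-1,1]$ is
$$\mathcal R(h):=\mathbb E|y-h(x)|=1-\mathbb E[yh(x)].$$
A query is a function $q(x,y)\in[-1,1]$. It is answered by any number within a given tolerance of $\mathbb Eq$. Let $N(d,\epsilon)$ be the least $N$ such that, for every distribution, $N$ adaptive queries of tolerance $1/N$ suffice to output, with probability $2/3$, some $h$ with $\mathcal R(h)\le\inf_{\mathcal F_d}\mathcal R+\epsilon$.

We give the learner the law of $x$ for free and do not count its computation. This can only decrease $N$, so Theorem 2 also applies to ordinary statistical query algorithms.

**Kernel radius.** Let $R_d(\epsilon)$ be the least $R$ such that every $f\in\mathcal F_d$ is within $\epsilon$, uniformly on $B_d(1/2)$, of some $g$ with $\|g\|_H\le R$. Let $R^*_d(\epsilon)$ be the infimum of the same quantity over all continuous kernels $K'$ on $B_d(1/2)$ with $K'(x,x)\le1$.

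## 2 Kernel Radius of Learnable Classes

**Exponential regime.** We begin with unrestricted learners. See Appendix A for the proof.

**Theorem 1.** *Let $\mathcal F$ be invariant and $n:=n(\epsilon)<\infty$. For every $d$ and $f\in\mathcal F_d$ there is a $d\times d$ matrix $V$, of rank at most $128n$ and with $\|V\|_F\le46\epsilon\sqrt n$, such that*
$$|f(x)-f(x')|\le40\epsilon+|V(x-x')|\qquad\text{for all }x,x'\in B_d(1/2).\tag{2}$$
*Moreover, $R_d(66\epsilon)\le\sqrt2\,e^n$ for every $d$.*

Some loss of radius is unavoidable. On $B_d$, the functions $\mathbf 1\{\langle w,x\rangle\ge1\}$ with $|w|=1$ are indicators of points. They form an invariant class with $n(\epsilon)\le\lceil1/\epsilon\rceil$, but they are not uniform limits of continuous functions on $B_d$.

**Quasi-polynomial regime.** A polynomial bound on the number of queries forces much more regularity. See Appendix B for the proof.

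**Theorem 2.** *Let $\mathcal F$ be an invariant class of continuous functions. Assume that $N(d,\epsilon)\le(2d^\theta/\epsilon)^a$ for all $d,\epsilon$, where $a\ge1$ and $\theta\in\{0,1\}$. There are $C,\tau>0$, depending only on $a$, such that for all $d$, $\epsilon$ and $f\in\mathcal F_d$:*

1. *For $x\in B_d(3/4)$ and $|u|=1$, the function $t\mapsto f(x+tu)$ is analytic near $0$, and $|\partial_u^jf(x)|\le Cd^\theta j!\,\tau^{-j}$ for all $j\ge0$.*
2. *On $B_d(1/2)$, $f$ is within $\epsilon$ of a polynomial of degree at most $C\log(2d^\theta/\epsilon)$.*
3. *$R_d(\epsilon)\le(2d)^{C\log(2d^\theta/\epsilon)}$.*

The dimension disappears in two cases. The second covers multi-index models, for which the bound is polynomial.

**Corollary 1.** *Make the assumptions of Theorem 2.*

1. *If $\theta=0$ and $n(\epsilon)\le(2/\epsilon)^a$ for all $\epsilon$, then $\sup_dR_d(\epsilon)\le\exp(C\log^2(2/\epsilon))$.*
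2. *If, for a fixed $m$, every member of $\mathcal F$ is a convex combination of functions $\pm f\circ U$ with $f\in\mathcal F_m$ and $UU^\top=I$, then $\sup_dR_d(\epsilon)\le(2m/\epsilon)^{C\log(2m)}$.*

**Lower bounds.** Neither bound can be substantially improved, even by a kernel designed for the class. In the next two statements $c,C>0$ are absolute constants. See Appendix C for the proofs.

**Theorem 3.** *For every large $m$ there is an invariant class of one-hidden-layer ReLU networks such that $n(\epsilon)\le C\epsilon^{-C}m\log m$ for all $\epsilon$, and $R_m^*(1/256)\ge e^{cm}$.*

**Theorem 4.** *There is an invariant class of polynomials such that $N(d,\epsilon)$ and $n(\epsilon)$ are at most $(2/\epsilon)^C$ for all $d,\epsilon$, while*
$$R_d^*\big(1/(4d^3)\big)\ge\exp(c\log^2d)$$
*whenever $d$ is a large power of two.*

Thus the exponent in Theorem 1 is optimal up to a logarithm. The exponents in Theorem 2(3) and Corollary 1(1) are optimal up to constants. The learner in Theorem 4 uses its knowledge of the law of $x$, and we do not claim that it runs in polynomial time.

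## 3 Agnostic Learning Bounds with Dot-product Kernels

**Learning in the RKHS.** Consider any distribution on $B_d(1/2)\times[-1,1]$, with risk $\mathcal R(g)=\mathbb E|y-g(x)|$, and let $R\ge R_d(\epsilon)$. The loss is convex and $1$-Lipschitz on $H$. By [19, Cor. 14.12], averaged stochastic gradient descent on $\ell$ examples with step size $R/\sqrt\ell$ returns $\hat g$ with
$$\mathbb E\,\mathcal R(\hat g)\le\min_{\|g\|_H\le R}\mathcal R(g)+\frac R{\sqrt\ell}\le\inf_{\mathcal F_d}\mathcal R+\epsilon+\frac R{\sqrt\ell}.$$
It takes $O(d\ell^2)$ arithmetic operations and uses nothing about the class except $R$. Substituting the bounds of Sec. 2 gives the following.

**Corollary 2.**

- *Under the assumptions of Theorem 1, $\ell=\lceil2e^{2n(\epsilon)}/\epsilon^2\rceil$ examples give expected excess risk at most $67\epsilon$.*
- *Under the assumptions of Theorem 2, $\ell=\exp(O(\log^2(2d/\epsilon)))$ examples give expected excess risk at most $2\epsilon$.*

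**A characterization.** Suppose that an invariant class is defined on all of $\mathbb R^d$ and is bounded on each ball, uniformly in $d$. We can then rescale and apply Theorem 1 at every radius. The following properties, each required for all radii and accuracies, are therefore equivalent:

- The class is learnable from a dimension-free number of noiseless examples.
- The class is uniformly approximated by a ball of dimension-free radius in the RKHS of the rescaled kernel $K$.
- The class is agnostically learnable from a dimension-free number of examples, in time linear in $d$.

## 4 Consequences for Deep Networks

**Invariance of networks.** Consider networks $x\mapsto\mathcal N(Wx)$ with values in $[-1,1]$, where $\mathcal N$ collects all later layers. If the constraints on $W$ involve only $WW^\top$, the class is invariant, because $(WU)(WU)^\top=WW^\top$. This covers bounds on the rank, the row norms and every Schatten norm. The depth, the activations and the structure of $\mathcal N$ are arbitrary. First layers with shared weights, such as convolutions, are not covered.

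**Generalization bounds yield algorithms.** Suppose that the Rademacher complexity of an invariant class on any $\ell$ points is at most $\gamma/\sqrt\ell$. By symmetrization and contraction, any member that fits the examples has expected error at most $2\gamma/\sqrt\ell$. Hence $n(\epsilon)\le\lceil4\gamma^2/\epsilon^2\rceil$. By Corollary 2, the class is agnostically learnable on $B_d(1/2)$ in time $d\,\epsilon^{-4}\exp(O(1+\gamma^2/\epsilon^2))$.

**The Frobenius norm is necessary.** Under the same assumption, let $\epsilon\to0$ in (2) along a sequence on which $V$ converges. On $B_d(1/2)$, every member of the class then equals
$$h(Vx)\qquad\text{with }h\text{ 1-Lipschitz and }\|V\|_F\le92\gamma.$$
Here $V$ need not be the first weight matrix of the network.

**Non-smooth activations.** Suppose that an invariant class of continuous functions contains one function that fails to be analytic along one segment in $B_d(3/4)$. By Theorem 2, the class needs superpolynomially many queries. The defect may be a ReLU kink, a jump in a high derivative, or a $C^\infty$ cutoff. The agnostic requirement matters here: when the labels are well specified, some networks with a ReLU output unit are learnable in polynomial time [5].

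**Conclusion.** On invariant classes, one dot-product kernel is at most exponentially behind the best learner and at most quasi-polynomially behind any polynomial agnostic statistical query learner. Both gaps occur. We leave open whether the second gap occurs when the learner is not given the input distribution.

## References

1. S. Shalev-Shwartz, O. Shamir, K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Comput.*, 2011.
2. Y. Zhang, J. Lee, M. Jordan. $\ell_1$-regularized neural networks are improperly learnable in polynomial time. *ICML*, 2016.
3. S. Goel, V. Kanade, A. Klivans, J. Thaler. Reliably learning the ReLU in polynomial time. *COLT*, 2017.
4. G. Chandrasekaran, A. Klivans, L. L. Lee, K. Stavropoulos. Learning neural networks with distribution shift: efficiently certifiable guarantees. arXiv:2502.16021.
5. S. Goel, A. Klivans. Learning neural networks with two nonlinear layers in polynomial time. *COLT*, 2019.
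6. A. Gollakota, S. Karmalkar, A. Klivans. The polynomial method is universal for distribution-free correlational SQ learning. Preprint, 2020.
7. I. Diakonikolas, D. Kane, L. Ren. Faster algorithms for agnostically learning disjunctions and their implications. *COLT*, 2025.
8. M. Scetbon, Z. Harchaoui. A spectral analysis of dot-product kernels. *AISTATS*, 2021.
9. D. Dachman-Soled, V. Feldman, L.-Y. Tan, A. Wan, K. Wimmer. Approximate resilience, monotonicity, and the complexity of agnostic learning. *SODA*, 2015.
10. I. Diakonikolas, D. Kane, T. Pittas, N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. *COLT*, 2021.
11. S. Vempala, J. Wilmes. Gradient descent for one-hidden-layer neural networks: polynomial convergence and SQ lower bounds. *COLT*, 2019.
12. E. Malach, G. Yehudai, S. Shalev-Shwartz, O. Shamir. The connection between approximation, depth separation and learnability in neural networks. *COLT*, 2021.
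13. P. Kothari, R. Livni. On the expressive power of kernel methods and the efficiency of kernel learning by association schemes. arXiv:1902.04782.
14. A. Daniely, N. Linial, S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. *COLT*, 2014.
15. A. Sherstov. Communication complexity under product and nonproduct distributions. *Comput. Complexity*, 2010.
16. N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.
17. G. Vardi, O. Shamir, N. Srebro. The sample complexity of one-hidden-layer neural networks. *NeurIPS*, 2022.
18. R. Magen, O. Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. *NeurIPS*, 2023.
19. S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*. 2014.
20. A. Barvinok. *Combinatorics and Complexity of Partition Functions*. 2016.
21. A. Marcus, D. Spielman, N. Srivastava. Interlacing families II. *Ann. of Math.*, 2015.
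22. K. Atkinson, W. Han. *Spherical Harmonics and Approximations on the Unit Sphere*. 2012.
23. I. J. Schoenberg. Positive definite functions on spheres. *Duke Math. J.*, 1942.
24. M. Anthony, P. Bartlett. *Neural Network Learning: Theoretical Foundations*. 1999.

# Appendix

**Outline.** Sec. A proves Theorem 1, Sec. B proves Theorem 2 and Corollary 1, and Sec. C proves the lower bounds. The classical results (T1)–(T5) are stated in Sec. D.

## A Learnability from Samples

An invariant class contains affine reparametrizations of its members.

**Lemma 1.** *Let $f\in\mathcal F_d$ and $q\ge1$. The map $\iota(x,z):=(2x/\sqrt3,\,z/2,\,0)$ sends $B_d(3/4)\times B_q$ into $B_{2d+q}$. For every $W\in\mathbb R^{d\times q}$ with $\|W\|\le1/4$ there is $F_W\in\mathcal F_{2d+q}$ with $F_W(\iota(x,z))=f(x+Wz)$.*

*Proof.* We have $|\iota(x,z)|^2\le3/4+1/4$. The matrix $U:=[\tfrac{\sqrt3}2I,\ 2W,\ (I/4-4WW^\top)^{1/2}]$ satisfies $UU^\top=I$ and $U\iota(x,z)=x+Wz$. Take $F_W:=f\circ U$. ∎

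### Proof of Theorem 1

Let $\mathcal U$ be the set of $u\in B_d(1/8)$ such that $|f(x+u)-f(x)|>4\epsilon$ for some $x\in B_d(3/4)$.

**Step 1: no $u_1,\dots,u_{2n}\in\mathcal U$ satisfy $\|\sum_su_su_s^\top\|\le1/16$.** Suppose that such vectors exist, with corresponding points $x_s$. For $\xi\in\{0,1\}^{2n}$ let $W_\xi:=\sum_s\xi_su_se_s^\top$. Then $\|W_\xi\|\le1/4$, and
$$F_{W_\xi}(\iota(x_s,e_s))=f(x_s+\xi_su_s).$$
Let $\nu$ be uniform on these $2n$ distinct points, and draw $\xi$ uniformly. Each point is missing from a sample of size $n$ with probability at least $1/2$. In that case its label is uniform on two values more than $4\epsilon$ apart, independently of the sample. Every rule thus has expected error above $\epsilon$, contradicting $n=n(\epsilon)$.

**Step 2: an ellipsoid avoids $\mathcal U$.** We use a separation argument, as in Pietsch's domination theorem. Suppose that a finitely supported random vector $u\in\mathcal U$ has $\mathbb Euu^\top\preceq I/(128n)$. Applying (T1) to $2n$ independent copies of $8u$ gives vectors with $\|\sum_su_su_s^\top\|\le4/64$, against Step 1.

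The convex hull of $\{uu^\top:u\in\mathcal U\}$ is therefore disjoint from the open convex set of symmetric matrices $S\prec I/(128n)$. So there is a symmetric $\Sigma\ne0$ with
$$u^\top\Sigma u\ge\sup_{S\prec I/(128n)}\operatorname{tr}(\Sigma S)\qquad(u\in\mathcal U).$$
Finiteness of the supremum forces $\Sigma\succeq0$, and the supremum then equals $\operatorname{tr}\Sigma/(128n)$. Normalize $\operatorname{tr}\Sigma=128n$, so that $|\Sigma^{1/2}u|\ge1$ on $\mathcal U$. If $\mathcal U$ is empty, take $\Sigma=0$.

**Step 3: proof of (2).** Let $x,x'\in B_d(1/2)$ and $z:=x-x'$. Cut the segment between them into $\lfloor8|z|+|\Sigma^{1/2}z|\rfloor+1$ equal pieces. Each increment lies in $B_d(1/8)\setminus\mathcal U$, so
$$|f(x)-f(x')|\le4\epsilon\,(1+8|z|+|\Sigma^{1/2}z|).$$
Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue at least $1$. Its rank is at most $128n$, and $|\Sigma^{1/2}z|\le|\Sigma^{1/2}\Pi z|+|z|$. Since $|z|\le1$, (2) holds with $V:=4\epsilon\Sigma^{1/2}\Pi$. Also $\|V\|_F^2\le2048\epsilon^2n\le46^2\epsilon^2n$.

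**Step 4: smoothing.** Let $h(y)$ be the truncation to $[-1,1]$ of
$$20\epsilon+\inf_{x'\in B_d(1/2)}\{f(x')+|y-Vx'|\}.$$
This function is $1$-Lipschitz, and (2) gives $|h(Vx)-f(x)|\le20\epsilon$ on $B_d(1/2)$. Let $Z$ be a standard Gaussian vector in $\mathbb R^d$ and set $g(x):=\mathbb E\,h(V(x+Z/\sqrt n))$. Then $|g(x)-h(Vx)|\le\|V\|_F/\sqrt n\le46\epsilon$. Hence $|g-f|\le66\epsilon$ on $B_d(1/2)$.

We bound $\|g\|_H$ through the Segal–Bargmann transform. Let $c_\alpha$ be the coefficients of $\varphi(Z):=h(VZ/\sqrt n)$ in the orthonormal Hermite basis, so that $\sum_\alpha c_\alpha^2\le1$. The generating function of the Hermite polynomials gives
$$g(x)=\mathbb E\big[\varphi(Z)e^{\sqrt n\langle Z,x\rangle-n|x|^2/2}\big]=\sum_\alpha c_\alpha\frac{(\sqrt n\,x)^\alpha}{\sqrt{\alpha!}}.$$
The symmetric tensor of a form $\sum_{|\alpha|=j}b_\alpha x^\alpha$ has squared norm $\sum_\alpha b_\alpha^2\alpha!/j!$. So (1) yields
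$$\|g\|_H^2\le2\sum_{j\ge0}\frac{(2n)^j}{j!}\sum_{|\alpha|=j}c_\alpha^2\le2e^{2n}.\qquad∎$$

## B Learnability from Statistical Queries

In this section $C$ depends only on $a$ and may change from line to line.

**Lemma 2.** *If a polynomial $p$ of degree at most $D$ satisfies $|p|\le2$ on $B_r(1/2)$, then $\|p\circ U\|_H\le4(30\sqrt r)^D$ whenever $U\in\mathbb R^{r\times d}$ and $UU^\top=I$.*

*Proof.* Let $|u|=1$. By (T3), $|p(tu)|\le2e^{2D}$ for complex $|t|\le1$. Cauchy's estimate gives the same bound for each homogeneous part of $p$ at $u$. By polarization, the entries of the symmetric tensor $T_j$ of the degree-$j$ part are at most $2e^{2D}j^j/j!\le2e^{3D}$ in absolute value. Composition with $U$ preserves $\|T_j\|_F$. Thus (1) bounds the squared norm by $4e^{6D}\sum_{j\le D}2^{j+1}r^j\le16(900r)^D$. ∎

### B.1 Proof of Theorem 2

Fix $x\in B_d(3/4)$ and $|u|=1$. Put $g(t):=f(x+tu/4)$ for $t\in[-1,1]$.

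**Step 1: weighted approximation on a line.** Let $J\ge1$, let $z$ be uniform on the unit sphere of $\mathbb R^{J+2}$, and let $\mu_J$ be the law of its first coordinate. Let $p_J$ be a best approximation of $g$ in $L_1(\mu_J)$ of degree less than $J$, with error $E_J$. By Hahn–Banach there is a function $\psi$ with $|\psi|\le1$, orthogonal in $L_2(\mu_J)$ to the polynomials of degree less than $J$, such that $\int g\psi\,d\mu_J=E_J$.

For a unit vector $w$, consider the distribution with input $\iota(x,z)$ and with label of conditional mean $\psi(\langle w,z\rangle)$. The input has dimension $d':=2d+J+2$, and its law does not depend on $w$. By Lemma 1 with $W=uw^\top/4$, some member of $\mathcal F_{d'}$ has correlation $E_J$ with the label.

By (T2), the integral operator with kernel $\psi(\langle w,z\rangle)$ has eigenvalues $\lambda_l$ that vanish for $l<J$. For $l\ge J$ their multiplicity is at least $\binom{2J}J\ge2^J$. The Hilbert–Schmidt norm is at most $1$, so $\lambda_l^2\le2^{-J}$ for all $l$. Hence, for uniform $w$ and any function $\phi$ with $|\phi|\le1$,
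$$\mathbb E_w\big(\mathbb E_z[\phi(z)\psi(\langle w,z\rangle)]\big)^2\le2^{-J}.\tag{3}$$

Set $\epsilon_J:=2(d')^\theta2^{-(J-2)/(3a)}$. We claim that $E_J\le2\epsilon_J$. This is trivial if $\epsilon_J\ge1$. Otherwise take a learner for accuracy $\epsilon_J$, and note that $N^3\le2^{J-2}$ and $\epsilon_J^{-2}\le2^{J-2}$.

Write each query as $q_0(z)+yq_1(z)$, where $|q_1|\le1$. Let the oracle answer $\mathbb Eq_0$ whenever this is valid, and answer exactly otherwise. For a fixed random seed, the run in which every answer is $\mathbb Eq_0$ does not depend on $w$. By (3) and Chebyshev's inequality, the probability that this run contains an invalid answer, or that its output has correlation above $\epsilon_J$, is at most
$$(N^3+\epsilon_J^{-2})2^{-J}\le1/2.$$
The learner succeeds with probability at least $2/3$. So for some $w$ and some seed, it succeeds with an output of correlation at most $\epsilon_J$. This proves the claim.

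With $b:=(10a)^{-1/2}$, and since $(\log2)/3>1/5$, we conclude that
$$E_J\le Cd^\theta e^{-2b^2J}\qquad(J\ge1).$$

**Step 2: analyticity.** The density of $\mu_J$ is at least $\frac12(1-t^2)^{(J-1)/2}$. On $[-b,b]$ this is at least $\frac12e^{-b^2J}$. Therefore
$$\|g-p_J\|_{L_1[-b,b]}\le Cd^\theta e^{-b^2J}.$$
Set $p_0:=0$. Applying both inequalities of (T3) to $p_{J+1}-p_J$, which has degree at most $J$, gives
$$|p_{J+1}(t)-p_J(t)|\le Cd^\theta(J+1)^2e^{-b^2J/2}\qquad(t\in\mathbb C,\ |t|\le b^3/2).$$
So $p_J$ converges uniformly on this disk to a holomorphic function bounded by $Cd^\theta$. On the real diameter the limit equals $g$ almost everywhere, hence everywhere by continuity. Cauchy's estimate proves (1) of the theorem, with $\tau:=b^3/8$.

**Step 3: from lines to the ball.** Convolve $f$ with a smooth probability density of small support. This changes $f$ by at most $\epsilon/2$ on $B_d(1/2)$. It preserves the derivative bounds there, by differentiation under the integral along each line. We may thus assume that $f$ is smooth, and aim for error $\epsilon/2$.

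We sum its Taylor series through a conformal map, a classical device used for approximation algorithms in [20, Sec. 2.2]. Let $\Omega$ be the open $\tau/2$-neighborhood of $[0,1]$ in $\mathbb C$. For $x\in B_d(1/2)$, the derivative bounds show that $\phi_x(t):=f(tx)$ extends holomorphically from $[0,1]$ to $\Omega$, with $|\phi_x|\le Cd^\theta$.

Let $\chi$ map the unit disk conformally onto $\Omega$, with $\chi(0)=0$, and put $\zeta:=\chi^{-1}(1)$. Then $|\zeta|<1$ depends only on $a$. Expand
$$\phi_x(\chi(s))=\sum_{j\ge0}c_j(x)s^j.$$
Cauchy's estimate gives $|c_j(x)|\le Cd^\theta$. Because $\chi(0)=0$, the coefficient $c_j(x)$ is a fixed linear combination of $\phi_x^{(i)}(0)=\langle\nabla^if(0),x^{\otimes i}\rangle$ for $i\le j$. It is therefore a polynomial in $x$ of degree at most $j$. Evaluating at $s=\zeta$,
$$\Big|f(x)-\operatorname{Re}\sum_{j\le D}c_j(x)\zeta^j\Big|\le\frac{Cd^\theta|\zeta|^{D+1}}{1-|\zeta|}.$$
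This proves (2) of the theorem, and Lemma 2 gives (3). ∎

### B.2 Proof of Corollary 1

For the first part, apply Theorem 1 and Theorem 2(2) at accuracy $\epsilon':=\epsilon/41$. We obtain a matrix $V$ and a polynomial $p$. Let $\Pi$ project onto the row space of $V$. By Eq. (2), $|f(x)-f(\Pi x)|\le40\epsilon'$, so $p\circ\Pi$ is within $\epsilon$ of $f$ on $B_d(1/2)$. It has degree at most $C\log(2/\epsilon)$ and depends on at most $128n(\epsilon')$ orthonormal coordinates. Lemma 2 concludes.

For the second part, apply Theorem 2(3) in dimension $m$. The bound of Lemma 2 is unchanged by composition with $U$, and the balls of $H$ are convex and symmetric. ∎

## C Lower Bounds

Here $c,C$ are absolute constants. Both constructions use many unit vectors that no linear contraction can rearrange in a nontrivial way.

### C.1 Rigid Families of Vectors

**Lemma 3.** *There is $c_0\in(0,1/10]$ with the following property. If $0<\Delta\le1/2$ and $2\le M\le e^{c_0\Delta^2m}$, there are unit vectors $v_1,\dots,v_M\in\mathbb R^m$ such that:*

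1. *$|\langle v_a,v_b\rangle|\le\Delta$ for $a\ne b$.*
2. *For every $m\times m$ matrix $B$ with $\|B\|\le1$, there is a set $X(B)$ of at most $Q:=Cm\Delta^{-2}\log(1/\Delta)$ indices with*
$$\big|\langle v_a,Bv_b\rangle-\mathbf 1_{a=b}\operatorname{tr}(B)/m\big|\le\Delta\qquad\text{for all }a,b\notin X(B).$$

*Proof.* Draw the $v_a$ independently and uniformly. Call a pair $(a,b)$, possibly with $a=b$, bad for $B$ if the displayed deviation exceeds $\Delta/2$. For fixed $B$, (T4) bounds the probability of this by $2e^{-c\Delta^2m}$. For small $c_0$ we have
$$\pi_0:=2M^2e^{-c\Delta^2m}\le e^{-c\Delta^2m/2}\le1/8.$$
Taking $B=I$ shows that the first property fails with probability at most $1/8$.

Take a $\Delta/4$-net of the operator-norm unit ball, of size at most $(9/\Delta)^{m^2}$. Pairs with disjoint index sets are independent. So the probability that some point of the net has $q$ disjoint bad pairs is at most $(9/\Delta)^{m^2}\pi_0^q$. This is below $1/2$ for $q=\lfloor Q/2\rfloor$ and $C$ large.

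Outside these events, let $X(B)$ be the indices in a maximal family of disjoint bad pairs for the net point nearest to $B$. Passing from that point to $B$ changes each deviation by at most $\Delta/2$. ∎

For $y\in B_m$, define the *active set* $S(y):=\{a:\langle v_a,y\rangle^2\ge2\Delta\}$. The Gram matrix of the active vectors has norm at most $1+|S(y)|\Delta$. Hence $2\Delta|S(y)|\le1+|S(y)|\Delta$, that is,
$$|S(y)|\le1/\Delta.\tag{4}$$

The next lemma is the main step. When $A$ and $x$ are independent, the active indices of $Ax$ come from a short list depending on $A$ alone or from one depending on $x$ alone.

**Lemma 4.** *Let $\mu$ be a finitely supported distribution of matrices $A\in\mathbb R^{m\times d}$ with $\|A\|\le1$. Let $\nu$ be a distribution on $B_d$, and let $\beta>0$. Define*
$$L(A):=\{a:\nu\{x:a\in S(Ax)\}\ge\beta/Q\},\qquad L'(x):=\{a:\mu\{A:a\in S(Ax)\}\ge\beta\}.$$
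*Then $|L(A)|\le Q/(\Delta\beta)$ and $|L'(x)|\le1/(\Delta\beta)$. Under $\mu\otimes\nu$, the event $\mathcal E:=\{S(Ax)\not\subset L(A)\cup L'(x)\}$ has probability at most $\sqrt{3\beta/\Delta}$.*

*Proof.* The sizes follow from (4). On $\mathcal E$, let $a(A,x)$ be the first active index outside both lists. Put $z(A,x):=\pm A^\top v_{a(A,x)}$, with the sign chosen so that $\langle z(A,x),x\rangle\ge\sqrt{2\Delta}$. Off $\mathcal E$ put $z:=0$.

Let $p(x):=\mu\{A:(A,x)\in\mathcal E\}$. Then $|\mathbb E_Az(A,x)|\ge\sqrt{2\Delta}\,p(x)$. With $A'$ an independent copy of $A$, this gives
$$2\Delta\,\mathbb Ep(x)^2\le\mathbb E\langle z(A,x),z(A',x)\rangle.$$
The inner product vanishes unless both pairs lie in $\mathcal E$, which has probability $\mathbb Ep(x)^2$. In that case, with $a:=a(A,x)$ and $a':=a(A',x)$, it equals $\pm\langle v_a,AA'^\top v_{a'}\rangle$. This is always at most $1$. It is at most $\Delta$ outside the following three events.

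- $a=a'$. Given $(A,x)$, this has probability at most $\beta$, since $a\notin L'(x)$.
- $a\in X(AA'^\top)$. Given $(A,A')$, this has probability at most $Q\cdot\beta/Q$, since $a\notin L(A)$.
- $a'\in X(AA'^\top)$. The same bound applies.

So $2\Delta\,\mathbb Ep^2\le\Delta\,\mathbb Ep^2+3\beta$, and $\mathbb Ep\le\sqrt{3\beta/\Delta}$. ∎

**Lemma 5.** *For large $m$ there are signs $s_1,\dots,s_M$ with the following property. If an invariant class contains $f\in\mathcal F_m$ with $s_af(v_a/2)\ge2\epsilon$ for all $a$, then $R^*_m(\epsilon)\ge\epsilon\sqrt{M/m}$.*

*Proof.* With $P_l$ as in (T2), put $e_l:=M^{-2}\sum_{a,b}s_as_bP_l(\langle v_a,v_b\rangle)\ge0$. For random signs, $\mathbb Ee_l=1/M$. So we can fix signs with $\sum_{l<m}e_l\le m/M$.

For $l\ge m$ and $|t|\le1/2$, Laplace's formula in (T2) and the cap bound in (T4) give
$$|P_l(t)|\le(7/16)^{l/2}+\mathbb P(|\omega|>1/2)\le3e^{-(m-1)/8}\le1/M.$$
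Thus $e_l\le m/M$ for all $l$.

Let $K'$ be a continuous kernel with $K'(x,x)\le1$, and let $U$ be a uniform random orthogonal matrix. By Schoenberg's theorem, for unit vectors $v,v'$,
$$\mathbb E_UK'(Uv/2,Uv'/2)=\sum_lb_lP_l(\langle v,v'\rangle),\qquad b_l\ge0,\quad\sum_lb_l\le1.$$
So for some $U$, the element $M^{-1}\sum_as_aK'(\cdot,Uv_a/2)$ has squared RKHS norm at most $m/M$. Its inner product with any $g$ within $\epsilon$ of $f\circ U^\top$ is at least $\epsilon$. Cauchy–Schwarz concludes. ∎

### C.2 Proof of Theorem 3

Take $\Delta:=1/32$ and $M:=\lfloor e^{c_0\Delta^2m}\rfloor$, so that $Q=O(m)$. Let
$$f(y):=\frac1{32}\sum_as_a\big(\langle v_a,y\rangle-\tfrac14\big)_+,$$
and let the class consist of $0$ and all $f\circ U$ with $UU^\top=I$. Only active indices contribute to $f$, so $|f|\le1$ by (4). Since $s_af(v_a/2)=1/128$, Lemma 5 gives $R_m^*(1/256)\ge e^{cm}$.

By (T5), it remains to show that $\operatorname{fat}(\epsilon)\le Cm\epsilon^{-2}\log(m/\epsilon)$.

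We use the standard perceptron compression. Let $z_1,\dots,z_T$ lie in a Euclidean unit ball and let $|w|\le r$. Start from $\tilde w=0$. While some $i$ has $|\langle w-\tilde w,z_i\rangle|>\eta$, add $\pm\eta z_i$ to $\tilde w$, with the sign of this inner product. Each step lowers $|w-\tilde w|^2$ by at least $\eta^2$. So all the numbers $\langle w,z_i\rangle$ are specified to precision $\eta$ by one of at most $(2T+1)^{r^2/\eta^2}$ codes.

Suppose that $x_1,\dots,x_T$ are $\epsilon$-shattered by functions $f\circ A_\xi$, $\xi\in\{\pm1\}^T$, with $\|A_\xi\|\le1$. Apply Lemma 4 with uniform $\xi$, the uniform distribution on the points, and $\beta:=\Delta/1200$. Then $\mathbb P(\mathcal E)\le1/20$, $|L(A)|=O(m)$ and $|L'(x)|=O(1)$.

For at least half of the $\xi$, at most $T/10$ indices $i$ have $(A_\xi,x_i)\in\mathcal E$. With $\eta:=\epsilon/3$, encode each such $\xi$ by the following data.

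1. These exceptional indices and the values of $\xi$ on them. There are at most $2^{0.6T}$ possibilities.
2. The numbers $\langle v_a,A_\xi x_i\rangle$ for $i\le T$ and $a\in L'(x_i)$, to precision $\eta$. They are inner products of $A_\xi$ with the $O(T)$ fixed matrices $v_ax_i^\top$, and $\|A_\xi\|_F^2\le m$. There are at most $(CT)^{m/\eta^2}$ possibilities.
3. For each $a\in L(A_\xi)$: the sign $s_a$, the value of $a$ if it lies in $\bigcup_iL'(x_i)$, and the numbers $\langle A_\xi^\top v_a,x_i\rangle$ for $i\le T$, to precision $\eta$. There are at most $(CT)^{Cm/\eta^2}$ possibilities.

At a non-exceptional $i$, the code gives an approximation $\tilde t_a$ of $\langle v_a,A_\xi x_i\rangle$ for each $a\in L(A_\xi)\cup L'(x_i)$. It also identifies the indices common to both lists. We can therefore form $\frac1{32}\sum_as_a(\tilde t_a-\frac14-\eta)_+$ over this union.

Inactive indices contribute zero, and each of the at most $32$ active terms is off by at most $2\eta$. The result is within $2\eta<\epsilon$ of $f(A_\xi x_i)$, which determines $\xi_i$. The code thus determines $\xi$, so
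$$2^{T-1}\le2^{0.6T}(CT)^{Cm/\epsilon^2}.$$
This gives $T\le Cm\epsilon^{-2}\log(m/\epsilon)$. ∎

### C.3 Proof of Theorem 4

For each large $k$ take $m:=2^k$, $\Delta:=m^{-1/4}$ and $M:=\lfloor m^{k/20}\rfloor$. Lemma 3 applies, with $Q\le m^2$. Define
$$F_k(y):=\sum_as_a\langle v_a,y\rangle^k,\qquad f_k:=F_k/m^2.$$
For $y\in B_m$, using (4) for the second bound,
$$\sum_{a\notin S(y)}|\langle v_a,y\rangle|^k\le M(2\Delta)^{k/2}\le\frac1M,\qquad\sum_a|\langle v_a,y\rangle|^k\le m.\tag{5}$$
In particular $|f_k|\le1/m$. Let $\mathcal F$ consist of $0$ and all $f_k\circ U$ with $k$ large and $UU^\top=I$.

We have $s_aF_k(v_a)\ge1-M\Delta^k\ge1/2$, so $s_af_k(v_a/2)\ge1/(2m^3)$. Lemma 5 gives
$$R^*_m\big(1/(4m^3)\big)\ge\frac{\sqrt{M/m}}{4m^3}\ge\exp(c\log^2m).$$
It remains to learn the class.

**Step 1: a decomposition under product measures.** Let $0<\eta\le1/m$, let $\mu,\nu$ be as in Lemma 4, and put $\Phi(A,x):=F_k(Ax)$. We view functions of $(A,x)$ as integral operators between $L_2(\nu)$ and $L_2(\mu)$. We claim that
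$$\Phi\text{ is within }5\eta\text{ in }L_2(\mu\otimes\nu)\text{ of a function of trace norm at most }\eta^{-65}.\tag{6}$$

For any index sets $I(A)$, the function
$$\sum_{a\in I(A)}s_a\langle v_a,Ax\rangle^k=\Big\langle\sum_{a\in I(A)}s_a(A^\top v_a)^{\otimes k},\,x^{\otimes k}\Big\rangle\tag{7}$$
has trace norm at most $\max_A|I(A)|$. This proves (6) if $M\le1/\eta$, so assume $1/M<\eta$.

Apply Lemma 4 with $\beta:=\eta^{10}$. Then $|L(A)|\le\eta^{-13}$, $|L'(x)|\le\eta^{-11}$ and $\mathbb P(\mathcal E)\le\eta^4$. Let $L_0$ be the set of indices $a$ such that
$$\mathbb P_A\big(a\in L(A)\big)\ge\eta^{15}\qquad\text{or}\qquad\mathbb P_{A,A'}\big(a\in X(AA'^\top)\big)\ge\eta^{52}.$$
Summing these probabilities over $a$ shows that $|L_0|\le\eta^{-28}+\eta^{-54}$. Define
$$\Phi_1:=\sum_{a\in L(A)\cup L_0}s_a\langle v_a,Ax\rangle^k,\qquad\Phi_2:=\sum_{a\in L'(x)\setminus L_0}s_a\langle v_a,Ax\rangle^k.$$
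The two sums share an index with probability at most $\eta^{-11}\eta^{15}=\eta^4$. Outside this event and $\mathcal E$, the difference $\Phi-\Phi_1-\Phi_2$ contains only inactive terms. By (5),
$$\|\Phi-\Phi_1-\Phi_2\|_{L_2}\le\eta+m\sqrt2\,\eta^2\le3\eta.$$
By (7), $\Phi_1$ has trace norm at most $3\eta^{-54}$.

To treat $\Phi_2$, fix $a\notin L_0$ and consider the kernels
$$\Gamma(A,A'):=\operatorname{tr}(AA'^\top)/m,\qquad\Gamma_a(A,A'):=\langle A^\top v_a,A'^\top v_a\rangle,\qquad E:=\Gamma_a-\Gamma.$$
Products and powers of kernels are pointwise. We have $|\Gamma|\le1$ and $|E|\le2$. Completing $v_a$ to an orthonormal basis shows that $0\preceq\Gamma_a\preceq m\Gamma$, so $\pm E\preceq m\Gamma$.

If $\pm E_1\preceq G_1$ and $\pm E_2\preceq G_2$, then $\pm E_1E_2\preceq G_1G_2$. This follows from Schur's product theorem and the identity
$$2(G_1G_2\pm E_1E_2)=(G_1+E_1)(G_2\pm E_2)+(G_1-E_1)(G_2\mp E_2).$$
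Hence $\Gamma^{k-l}E^l\preceq m^l\Gamma^k$.

Let $j$ be the least integer with $m^j\ge\eta^{-100}$, so that $m^j\le\eta^{-101}$. Expand $\Gamma_a^k=\sum_l\binom kl\Gamma^{k-l}E^l$, and recall that $2^k=m$.

- The terms with $l<j$ sum to a kernel that is $\preceq m^j\Gamma^k$.
- The remaining terms sum to at most $m\Delta^j\le\eta^{24}$ in absolute value when $a\notin X(AA'^\top)$, and to at most $3^k\le m^2$ always. Since $a\notin L_0$, their sum has Hilbert–Schmidt norm at most $\eta^{24}+m^2\eta^{26}\le2\eta^{24}$.

The integral operator of $\Gamma^k$ on $L_2(\mu)$ is positive and has trace at most $1$. Let $\Pi$ project onto its eigenfunctions with eigenvalue at least $\eta^{125}$. Then $\Pi$ has rank at most $\eta^{-125}$ and does not depend on $a$. For a unit vector $\varphi\in\ker\Pi$ and any $x\in B_d$,
$$\big(\mathbb E_A[\varphi(A)\langle v_a,Ax\rangle^k]\big)^2\le\big\|\mathbb E_A[\varphi(A)(A^\top v_a)^{\otimes k}]\big\|_F^2=\langle\varphi,\Gamma_a^k\varphi\rangle\le m^j\eta^{125}+2\eta^{24}\le3\eta^{24}.$$
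Summing over $a\in L'(x)\setminus L_0$ gives $\|\Phi_2-\Pi\Phi_2\|_{L_2}\le\eta^{-11}\sqrt3\,\eta^{12}\le2\eta$. Finally, $\Pi\Phi_2$ has trace norm at most $m\sqrt{\operatorname{rank}\Pi}\le\eta^{-64}$. The function $\Phi_1+\Pi\Phi_2$ proves (6).

**Step 2: a subspace for each input distribution.** Fix $d$ and $\nu$, and let $\eta\le1/m$. Suppose that each of $F_k\circ A_1,\dots,F_k\circ A_T$ is at $L_2(\nu)$-distance more than $6\eta$ from the span of its predecessors. Let $G_1,\dots,G_T$ be their Gram–Schmidt orthonormalization, and let $\mu$ be uniform on the $A_i$.

The function $(A_i,x)\mapsto G_i(x)$ has $L_2$ norm $1$ and operator norm $T^{-1/2}$. Pairing it with (6) gives
$$6\eta<\frac1T\sum_i\langle G_i,F_k\circ A_i\rangle_\nu\le5\eta+\eta^{-65}T^{-1/2}.$$
So $T\le\eta^{-132}$. A maximal such sequence spans a space within $6\eta/m^2\le\eta$ of every $f_k\circ U$.

Now set $\eta:=\epsilon/5$, and add these spaces over all $k$ with $2^k\le1/\eta$. For the other $k$ we have $|f_k|\le\eta$. We obtain a space $Y\subset L_2(\nu)$, of dimension at most $r:=\eta^{-133}$, that is within $\eta$ of every member of $\mathcal F_d$. Let $\Pi_Y$ be the orthogonal projection onto $Y$.

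**Step 3: the learners.** Knowing $\nu$, the learner takes an orthonormal basis $(G_i)$ of $Y$. With $t:=2\sqrt r/\eta$, it asks the queries $yG_i(x)\mathbf 1\{|G_i(x)|\le t\}/t$ with tolerance $t^{-2}$. Truncation changes $\mathbb E[yG_i]$ by at most $1/t$, so each $\mathbb E[yG_i]$ is found to within $2/t$.

Put $\psi(x):=\mathbb E[y\mid x]$. The answers give $\hat\psi\in Y$ with $\|\hat\psi-\Pi_Y\psi\|_{L_2(\nu)}\le\eta$. For every $f\in\mathcal F_d$,
$$\big|\langle f,\hat\psi\rangle_\nu-\mathbb E[yf(x)]\big|\le\eta+\|f-\Pi_Yf\|_{L_2(\nu)}\le2\eta.$$
A member that maximizes $\langle f,\hat\psi\rangle_\nu$ to within $\eta$ has excess risk at most $5\eta=\epsilon$. Thus $N(d,\epsilon)\le(2/\epsilon)^C$.

Finally, suppose that $T$ points are $\epsilon$-shattered by members $f_\xi$, and take $\nu$ uniform on them. View a uniform sign vector $\xi$ as an element of $L_2(\nu)$. Then
$$\epsilon\le\mathbb E\langle\xi,f_\xi\rangle_\nu\le\eta+\mathbb E\|\Pi_Y\xi\|_{L_2(\nu)}\le\eta+\sqrt{r/T}.$$
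So $\operatorname{fat}(\epsilon)\le(2/\epsilon)^C$, and (T5) bounds $n(\epsilon)$. ∎

## D Useful Theorems

**(T1)** [21, Theorem 1.4]. Let $v_i$ be independent, finitely supported random vectors with $\sum_i\mathbb Ev_iv_i^\top=I$ and $\mathbb E|v_i|^2\le1$. Then $\|\sum_iv_iv_i^\top\|\le4$ with positive probability. The same holds if $\sum_i\mathbb Ev_iv_i^\top\preceq I$, by adding deterministic vectors.

**(T2)** [22, Ch. 2], [23]. Consider the unit sphere of $\mathbb R^m$, $m\ge3$, with its uniform probability measure. Let $P_l$ be its Gegenbauer polynomial of degree $l$, normalized by $P_l(1)=1$.

- The spherical harmonics of degree $l$ form a space of dimension at least $\binom{l+m-2}l$.
- For bounded $\psi$, the operator with kernel $\psi(\langle w,z\rangle)$ acts on this space as multiplication by $\lambda_l=\mathbb E[\psi(z_1)P_l(z_1)]$ (Funk–Hecke).
- We have $P_l(t)=\mathbb E(t+i\omega\sqrt{1-t^2})^l$, where $\omega$ is the first coordinate of a uniform unit vector in $\mathbb R^{m-1}$ (Laplace).
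- The continuous rotation-invariant positive semi-definite kernels on the sphere are exactly the sums $\sum_lb_lP_l(\langle v,v'\rangle)$ with summable $b_l\ge0$ (Schoenberg).

**(T3)** (Nikolskii, Bernstein). A polynomial $q$ of degree at most $D$ satisfies
$$\|q\|_{L_\infty[-1,1]}\le\tfrac12(D+1)^2\|q\|_{L_1[-1,1]},\qquad|q(z)|\le e^{D|z|}\|q\|_{L_\infty[-1,1]}\quad(z\in\mathbb C).$$

**(T4)** (Lévy). A $2$-Lipschitz function of a uniform unit vector $z\in\mathbb R^m$ differs from its mean by more than $t$ with probability at most $2e^{-cmt^2}$. Moreover, $\mathbb P(|z_1|>t)\le2e^{-mt^2/2}$.

**(T5)** [24, Theorem 19.1]. Points $x_1,\dots,x_T$ are *$\epsilon$-shattered* by $\mathcal F_d$ if there are numbers $r_i$ such that, for each $\xi\in\{\pm1\}^T$, some $f\in\mathcal F_d$ has $\xi_i(f(x_i)-r_i)\ge\epsilon$ for all $i$. Let $\operatorname{fat}(\epsilon)$ be the supremum of such $T$ over all $d$. Approximate empirical risk minimization reaches excess squared loss $\epsilon$, with probability $1-\delta$, from
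$$C\epsilon^{-2}\big(\operatorname{fat}(\epsilon/C)\log^2(2/\epsilon)+\log(2/\delta)\big)$$
examples. In particular, $n(\epsilon)\le C\epsilon^{-C}\big(1+\operatorname{fat}(\epsilon^2/C)\big)$.
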